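# An Exchange Argument for Simplex Designs in Gaussian Process Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based criteria for telling two Gaussian process models apart have a limiting form: the probability that two independent design points lie at a prescribed distance. Yousefi, Pronzato, Hainy, Müller and Wynn used the Motzkin–Straus theorem to show that, in dimension $d$, this probability is maximised by equal weights on the vertices of a regular simplex, with value $d/(d+1)$. We give a direct proof, which consists of integrating a single exchange inequality. It needs no result from graph theory, no induction and no random construction, and it treats all Borel design measures at once. The same argument yields the list of all optimal measures and an error bound for the criteria before the limit is taken.

## 1 Introduction

When two Gaussian process models differ only in their covariance kernels, an experiment meant to separate them should contain many pairs of sites at which the kernels disagree. Yousefi et al. (2022) express this through a family of criteria $\phi_p$ on design measures. For isotropic kernels and large $p$, only pairs at one particular distance $\Delta$ matter. Their main result on optimal measures (their Theorem 2) solves this limiting problem: a regular simplex with edge length $\Delta$ is optimal. Their proof passes to finitely supported measures and then invokes Motzkin and Straus (1965), whose theorem carries the difficulty.

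The underlying inequality goes back to Turán (1941), and versions for measures are available (see e.g. Bollobás (1980) and Doležal et al. (2019)). Several of its shortest proofs go through the bound of Caro (1979) and Wei (1981). They build a clique either greedily (cf. Erdős (1970)) or from a random ordering, an idea of Boppana (cf. Boppana et al. (2018)). The variant of Chao and Yu (2024), based on an infinite independent sample, gives the shortest earlier route to the simplex theorem that we know.

Here no clique is built step by step. We give each point a score, take an equilateral set with nearly the best total score, and integrate the statement that exchanging a point into it cannot help (Section 3.1). Exchanges of this kind are standard in local search for weighted independent sets, and the score is suggested by the Caro–Wei bound. We have not found the two combined in this way in the literature. Two complements, not needed for the main proof, describe all optimal measures (Section 3.2) and treat finite $p$ (Section 3.3). The earlier proofs are compared with ours in Appendix A.

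## 2 Notation

A design measure $\xi$ is any Borel probability measure on a set $\mathscr X\subset\mathbb R^d$, $d\ge1$. For two isotropic kernels $K_i(x,y)=\Psi_i(\|x-y\|)$, $i=0,1$, put $\psi=|\Psi_1-\Psi_0|$ and
$$
\phi_p(\xi)=\int_{\mathscr X^2}\psi^p(\|x-y\|)\,\mathrm d\xi(x)\,\mathrm d\xi(y),\qquad p>0 .
$$
Suppose that $\psi(0)=0$ and that $\psi$ has a unique maximiser $\Delta>0$, with the scaling $\psi(\Delta)=1$. As $p\to\infty$, $\psi^p$ tends to the indicator function $\psi_*$ of $\{\Delta\}$, and the criterion becomes
$$
\phi_*(\xi)=\int_{\mathscr X^2}\psi_*(\|x-y\|)\,\mathrm d\xi(x)\,\mathrm d\xi(y).
$$
Yousefi et al. (2022) write this as $\phi_1$ with $\psi=\psi_*$.

We say that $x$ and $y$ *conflict* when $\|x-y\|\ne\Delta$. In particular, each point conflicts with itself. Let $c(x,y)=1-\psi_*(\|x-y\|)$ be the indicator of a conflict, and let $h(x)$ be the mass in conflict with $x$. By Fubini's theorem, $h$ is a Borel function with values in $[0,1]$, and
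$$
h(x)=\int_{\mathscr X}c(x,y)\,\mathrm d\xi(y),\qquad \int_{\mathscr X}h\,\mathrm d\xi=1-\phi_*(\xi). \tag{1}
$$
A set is *equilateral* when any two distinct points in it are at distance $\Delta$. Throughout, $a=1/(d+1)$.

## 3 Optimal design measures

### 3.1 The limiting problem solved by one exchange

**Theorem 1** (Yousefi et al., 2022). *Suppose that $\mathscr X$ contains the vertices of a regular $d$-simplex with edge length $\Delta$, and let $\xi^*$ be the uniform measure on these $d+1$ points. Then every design measure $\xi$ satisfies*
$$
\phi_*(\xi)\le\phi_*(\xi^*)=\frac d{d+1}.
$$

*Proof.* The simplex has $d(d+1)$ ordered pairs of distinct vertices, each of mass $a^2$, which gives the value of $\phi_*(\xi^*)$.

An equilateral set has at most $d+1$ points. Indeed, if $x_0,\dots,x_m$ are distinct points of such a set, the $m$ vectors $x_i-x_0$ have the positive definite Gram matrix $\frac{\Delta^2}{2}(\mathbf I_m+\mathbf 1_m\mathbf 1_m^\top)$, so $m\le d$.

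Given $\xi$, assign to each point the score $s(x)=2a-h(x)$, and note that
$$
s(x)h(x)=a^2-[h(x)-a]^2\le a^2 .
$$
The total score $\sum_{x\in E}s(x)$ of an equilateral set $E\subset\mathscr X$ is at most $2$. Fix $\varepsilon>0$ and choose $E$ with total score within $\varepsilon$ of the supremum.

For any $y\in\mathscr X$, remove from $E$ the points that conflict with $y$, and then insert $y$. The new set is equilateral, so the total score rises by at most $\varepsilon$:
$$
s(y)\le\varepsilon+\sum_{x\in E}s(x)\,c(x,y). \tag{2}
$$
Integrating (2) with respect to $\xi$ and using (1), we get
$$
2a-1+\phi_*(\xi)\;\le\;\varepsilon+\sum_{x\in E}s(x)h(x)\;\le\;\varepsilon+(d+1)a^2=\varepsilon+a .
$$
As $\varepsilon$ is arbitrary, $\phi_*(\xi)\le1-a=d/(d+1)$. $\qquad\square$

Note that the scores may have either sign. Also, (2) covers the case $y\in E$, where $y$ is removed and put back. Neither compactness of $\mathscr X$ nor any property of the support of $\xi$ is used. The next example shows why the second point matters.

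**Example 1: measures without atoms.** In $\mathbb R^4$, take two circles of radius $\Delta/\sqrt2$, centred at the origin and lying in orthogonal planes (Lenz's construction, cf. Swanepoel (2007)). Spread mass $1/2$ uniformly on each. Points on different circles are always at distance $\Delta$, so $\phi_*(\xi)=1/2$ although $\xi$ has no atom.

Yousefi et al. (2022) pass to finite supports on the ground that $\phi_*$ vanishes on absolutely continuous measures. This leaves out singular measures such as the one above. Their route can be completed by a further sampling step (Appendix A), which the exchange proof does not need.

### 3.2 The set of all optimal measures

For a regular simplex with vertices $x_1,\dots,x_{d+1}$ and edge length $\Delta$, let
$$
x_i'=\frac2d\sum_{j\ne i}x_j-x_i
$$
be the mirror image of $x_i$ in the opposite face. The points equidistant from all $x_j$, $j\neq i$, form a line, and the common distance equals $\Delta$ exactly at $x_i$ and $x_i'$. These two points conflict, since there is no equilateral set of size $d+2$.

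Yousefi et al. (2022) observe that sharing the weight of one vertex equally with its mirror image leaves $\phi_*$ unchanged. Sharing of this kind turns out to be the only freedom. This is a geometric form of the known equality case of Turán's theorem for measures (cf. Doležal et al. (2019, Theorem 2.1)), and we prove it directly.

**Theorem 2.** *Under the assumption of Theorem 1, a design measure $\xi$ maximises $\phi_*$ if and only if*
$$
\xi=\frac1{d+1}\Big[\sum_{i=1}^d\delta_{x_i}+\lambda\,\delta_{x_{d+1}}+(1-\lambda)\,\delta_{x'_{d+1}}\Big]
$$
*for some regular $d$-simplex with edge length $\Delta$ and some $\lambda\in[0,1]$.*

*Proof.* A measure of this form has $h=a$ on its support, so it is optimal by (1).

Conversely, let $\xi$ be optimal, so that $\int h\,\mathrm d\xi=a$. The derivation of (2) is valid for any bounded Borel score. Take $s=1/(h+\eta)$ with $\eta>0$, for which $sh\le1$. Integrating (2) and letting $\varepsilon$ and then $\eta$ decrease to zero gives the Caro–Wei bound $\int h^{-1}\,\mathrm d\xi\le d+1$. Hence $h>0$ almost everywhere and
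$$
\int\frac{(h-a)^2}{h}\,\mathrm d\xi=-a+a^2\int h^{-1}\,\mathrm d\xi\le0 .
$$
The set $T=\{x\in\mathscr X:h(x)=a\}$ therefore has full measure.

Let $\{x_1,\dots,x_m\}$ be an equilateral subset of $T$ of largest size. Then $\sum_i c(x_i,y)\ge1$ for all $y\in T$, while the integral of this sum is $ma\le1$. It follows that $m=d+1$ and that almost every $y$ conflicts with exactly one vertex. Thus $\xi$ is carried by the $d+1$ disjoint pairs $\{x_i,x_i'\}$, and each pair has mass $h(x_i)=a$.

For $i\ne j$ we have $x_i'-x_j'=(1+2/d)(x_j-x_i)$, so $x_i'$ and $x_j'$ conflict. If both had positive mass, then $h(x_i')\ge a+\xi(\{x_j'\})>a$, contradicting $\xi(T)=1$. So at most one mirror image carries mass. $\qquad\square$

### 3.3 Nearly optimal designs for finite $p$

For finite $p$ the simplex design need not be optimal, but Yousefi et al. (2022) suggest that it loses little when $p$ is large. This can be quantified by allowing a tolerance on the distance, as Erdős et al. (2019) do when counting nearly equal distances in finite sets.

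Assume that $\psi$ is continuous and $\mathscr X$ is bounded, and define
$$
J=\{t\ge0:\ |t^2/\Delta^2-1|<a\},\qquad
\rho=\max\{\psi(t):\ 0\le t\le\operatorname{diam}\mathscr X,\ t\notin J\}.
$$
The maximum is over a compact set that excludes $\Delta$, so $\rho<1$.

**Theorem 3.** *With $\xi^*$ as in Theorem 1, every design measure $\xi$ and every $p>0$ satisfy*
$$
\phi_p(\xi)\le\phi_p(\xi^*)+\frac{\rho^p}{d+1}.
$$

*Proof.* Suppose that $d+2$ points $x_i$ have all their mutual distances in $J$. Write $\|x_i-x_j\|^2=\Delta^2(1+e_{ij})$ with $|e_{ij}|<a$ for $i\ne j$. The points are affinely dependent, so there are reals $u_i$ with $\sum u_i=0$, $\sum u_ix_i=0$ and $\sum u_i^2=1$. At least two of them are non-zero, and therefore
$$
0=\frac1{\Delta^2}\sum_{i,j}u_iu_j\|x_i-x_j\|^2=-1+\sum_{i\ne j}u_iu_je_{ij}<-1+a\sum_{i\ne j}\frac{u_i^2+u_j^2}{2}=0,
$$
which is impossible.

The exchange argument of Theorem 1 uses only three facts about the relation $\|x-y\|=\Delta$: it is symmetric and Borel, no point is related to itself, and at most $d+1$ points are pairwise related. All three hold for the relation $\|x-y\|\in J$, so these pairs have $\xi\otimes\xi$-measure at most $d/(d+1)$. Since $\psi^p\le\rho^p+(1-\rho^p)\mathbb 1_J$ on $[0,\operatorname{diam}\mathscr X]$, we obtain $\phi_p(\xi)\le(d+\rho^p)/(d+1)$. Finally, $\phi_p(\xi^*)=d/(d+1)$ because $\psi(0)=0$ and $\psi(\Delta)=1$. $\qquad\square$

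## 4 Conclusions

The optimality of the simplex design follows from the bound $d+1$ on the size of an equilateral set, one exchange, and the non-negativity of a square. The design measure is never discretised or modified, so singular measures need no separate treatment. The same exchange shows that the optimal measures are simplex designs with at most one vertex split, and that the loss of the simplex design under $\phi_p$ decays exponentially in $p$. Exactly optimal measures for finite $p$ are not determined here.

## Appendix

### A Notes on other routes to Theorem 1

All the routes below share with ours the value of $\phi_*(\xi^*)$ and the bound on equilateral sets. We list what each needs in addition.

**Moving mass.** Written out in full, the route of Yousefi et al. (2022) has four steps:

1. Reduce to finite supports. For instance, the empirical measure $\xi_n$ of $n$ independent draws from $\xi$ satisfies $\mathsf E\{\phi_*(\xi_n)\}=(1-1/n)\,\phi_*(\xi)$, and one lets $n\to\infty$.
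2. Obtain optimal weights on a given finite support by compactness.
3. Move mass between conflicting points until the support is equilateral.
4. Optimise the weights on that support.

Steps 2–4 are the proof of Motzkin and Straus (1965).

**Greedy selection.** One picks a point of nearly least conflict, discards the points in conflict with it, and repeats on the remainder. The contributions of the successive stages are then summed and combined by the Cauchy–Schwarz inequality. This takes a recursion with an extremal choice at every stage, whereas Section 3.1 makes one choice.

**Random selection.** Boppana's argument orders the vertices of a finite graph at random and keeps those that conflict with no earlier one. Unequal weights can be handled by exponential clocks (see e.g. Wang (2026, Lemma 2.2)). A convexity inequality and step 1 above are still required.

The version of Chao and Yu (2024) avoids step 1 when transferred to our setting. In an infinite independent sample from $\xi$, conditioning and Jensen's inequality show that the $k$-th point conflicts with none of its predecessors with probability at least $\phi_*(\xi)^{k-1}$. At most $d+1$ of these events occur together, and summing a geometric series gives the bound.

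This last argument is the closest to ours. Applying our exchange repeatedly to independent points, starting from the empty set, produces the same random clique with the sample read backwards. The two proofs are of similar length on the page, but ours dispenses with the auxiliary sample, the conditioning, Jensen's inequality and the series. It only integrates the pointwise inequality (2), whose sum has at most $d+1$ terms.
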